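\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}_{[#1]}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Estimating a Structural Distribution Function\\ from Imperfectly Ordered Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Van Es and Kolios bounded the mean squared error of the grouped estimator of a structural distribution function by $O(n^{-2/5})$, assuming that the $M$ cells are correctly ordered. We show that their estimator attains the minimax order $n^{-2/3}$. We then let every cell be misplaced by up to $\eps M$ positions and determine the minimax risk up to constants, uniformly in $0\le\eps\le1$ and for every smoothness $s\ge1$. When $M$ is of order $n$, the risk passes from $n^{-2s/(2s+1)}$ to $(\log\log n/\log n)^{2s}$, for $s>1$ along an infinite staircase. We also find the best rate attainable from grouped counts alone, and an estimator that is rate optimal in the supremum norm without knowledge of $\eps$.
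\end{abstract}

\section{Introduction and results}

A text of $n$ words, drawn independently from a vocabulary of $M$ words, produces multinomial counts $\nu_1,\dots,\nu_M$ with cell probabilities $p=(p_1,\dots,p_M)$. If the vocabulary is as large as the text, the scaled probabilities $z_j=Mp_j$ cannot be estimated one by one. One can still ask how they are distributed.

\begin{defn}
The structural distribution function of $p$ is
\begin{equation}
F_M(x)=\frac1M\sum_{j=1}^M\ind{z_j\le x}.
\end{equation}
\end{defn}

Throughout we suppose that, for a constant $\Lambda\ge1$,
\begin{equation}\label{cond}
n\to\infty\quad\text{and}\quad \lambda:=n/M\le\Lambda .
\end{equation}
This covers the usual model for a large number of rare events, in which $\lambda$ has a positive limit, and all sparser situations.

Substituting the cell frequencies for the $p_j$ gives an inconsistent estimator. One remedy, due to Klaassen and Mnatsakanov (2000), is {\em grouping}. Divide the cells into $m$ groups of consecutive cells, with sizes differing by at most one. Let $\hat z_j$ be the average of $\nu_i/\lambda$ over the group of cell $j$, and put
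\begin{equation}
\hat F_m(x)=\frac1M\sum_{j=1}^M\ind{\hat z_j\le x}.
\end{equation}
Van Es and Kolios (2002, Theorem 1.3) proved that a suitable $m$ gives mean squared error $O(n^{-2/5})$. They assume that $\lambda$ has a positive limit and that $p_j=G(j/M)-G((j-1)/M)$, with $G''$ bounded and bounded away from zero. Van Es, Klaassen and Mnatsakanov (2002) proved consistency more generally, and left the rates and the choice of the group size as open problems. Both papers observe that a correct ordering of the cells is rarely available, and that the known estimator which does without one appears to converge only logarithmically.

We determine how the attainable accuracy depends on the quality of the ordering. Fix $s\ge1$, a compact interval $J\subset(0,\infty)$, a nondegenerate compact interval $J_0$ in its interior, and $x\in J_0$. Let $\|F\|_s$ be the H\"older norm on $J$, that is, the sum of the supremum norms of the derivatives of orders $0,\dots,r=\lceil s\rceil-1$ and the H\"older constant of order $s-r$ of $F^{(r)}$.

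\begin{defn}
For $0\le\eps\le1$, let $\cP_\eps$ consist of the probability vectors $p$ such that
\begin{equation}\label{A}
|z_i-z_j|\le L\Big(\frac{|i-j|}M+2\eps\Big)\quad\text{for all }i,j,
\end{equation}
and such that, for some function $F$,
\begin{equation}\label{B}
\|F\|_s\le L,\qquad \sup_J|F_M-F|\le n^{-1/2}.
\end{equation}
Let $\cP^0_\eps$ consist of the vectors $p_j=G(\tau(j)/M)-G((\tau(j)-1)/M)$ of the following kind. The distribution function $G$ has a $C^1$ density $g$ on $[0,1]$ with $1/L\le|g'|\le L$. The distribution function $F$ of $g(U)$, with $U$ uniform, has $\|F\|_s\le L$. Finally, $\tau$ is a permutation with
\begin{equation}\label{perm}
\max_j|\tau(j)-j|\le\eps M .
\end{equation}
\end{defn}

For $s=1$ and $\eps=0$ the second class corresponds to the model of Van Es and Kolios. For $\eps=1$ the labels of the cells carry no information. In $\cP_\eps^0$ we have $|F_M-F|\le1/M$, so $\cP^0_\eps\subset\cP_\eps$ for large $n$. Define
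\[
R_n(\eps)=\inf_T\sup_p\E(T-F_M(x))^2 ,
\]
where $T$ runs over all estimators. Define $R_n^{\rm gr}(\eps)$ in the same way, with the infimum over all partitions into groups of at least two consecutive cells and all functions $T$ of the group totals.

We prove all upper bounds over $\cP_\eps$ and all lower bounds over $\cP_\eps^0$, so the supremum may be taken over either class. By (\ref{B}) the results are unchanged if $F(x)$ is the target. The lower bounds require $L\ge L_0(s,J,J_0)$. The constants $c,C$, those implied by $\asymp$, and the value of $n$ from which the statements hold depend only on $s,L,\Lambda,J,J_0$. In particular, $\eps$ and $M$ may vary freely with $n$.

The first theorem says what grouping can achieve.

\begin{thm}\label{thm1}
Let (\ref{cond}) hold. For $p\in\cP_\eps$ and $1\le m\le M$,
\begin{equation}\label{plain}
\E(\hat F_m(x)-F_M(x))^2\le C\Big(\frac mn+\frac1{m^2}+\eps^2\Big).
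\end{equation}
Moreover,
\begin{equation}\label{grouped}
R_n^{\rm gr}(\eps)\asymp n^{-2s/(2s+1)}+\eps^{4s/(s+1)}.
\end{equation}
\end{thm}

Thus $m\asymp n^{1/3}$ improves the bound $n^{-2/5}$ to $n^{-2/3}$, for the same estimator and under weaker assumptions.

Our main result concerns all estimators. For $k\ge1$ and $N>0$ put
\[
u_k(\eps)=\frac{\eps^{k/(s+k-1)}}k,\qquad
v_k(N)=\frac{(N\lambda^{k-1})^{-1/(2s+2k-1)}}{\sqrt k},
\]
and
\begin{equation}
\delta_N(\eps)=\max\Big\{v_1(N),\ \max_{k\ge2}\min\{u_k(\eps),v_k(N)\}\Big\}.
\end{equation}

\begin{thm}\label{thm2}
Let (\ref{cond}) hold. Then, uniformly in $0\le\eps\le1$,
\begin{equation}
R_n(\eps)\asymp\delta_n(\eps)^{2s}.
\end{equation}
\end{thm}

To read this formula, let $\lambda$ stay bounded away from zero. The two extremes are
\[
R_n(0)\asymp n^{-2s/(2s+1)},\qquad R_n(1)\asymp\Big(\frac{\log\log n}{\log n}\Big)^{2s},
\]
the second because $u_k(1)$ and $v_k(n)$ cross at $k\asymp\log n/\log\log n$. For $\eps=n^{-\gamma}$, with $\gamma>0$ fixed, the risk has exact order $n^{-2se(\gamma)}$, where
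\begin{equation}
e(\gamma)=\min\Big\{\frac1{2s+1},\ \min_{k\ge2}\max\Big(\frac{k\gamma}{s+k-1},\frac1{2s+2k-1}\Big)\Big\}.
\end{equation}
If $s>1$, the graph of $e$ has a flat step at every height $1/(2s+2k-1)$, and consecutive steps are joined by line segments. Grouped counts then attain the optimal rate if and only if $\gamma\ge(s+1)/(4s+6)$. Below this threshold the loss can be large. For every $\gamma>0$ the exponent $2se(\gamma)$ tends to one as $s\to\infty$, whereas the exponent in (\ref{grouped}) stays below $4\gamma$.

\begin{rem}{\rm
Theorem \ref{thm2} contains a necessary and sufficient condition for uniformly consistent estimation. Since $u_k\le1/k$, we have $R_n(\eps)\to0$ exactly when $\min\{\eps,1/(n\lambda^{k-1})\}\to0$ for every fixed $k$. This is equivalent to
\[
\min\Big\{\eps,\ \frac{\log^+(M/n)}{\log n}\Big\}\to0 .
\]
}\end{rem}

We now describe the estimator. Retain a Poisson$(n/2)$ number of the observations and split them by fair coin tosses. Apart from an event of probability $e^{-cn}$, on which there are too few observations, this gives independent counts $\rho_j,\rho_j'$ with Poisson$(\mu z_j)$ distributions, where $\mu=\lambda/4$. Form $\lceil(n/\log n)^{1/3}\rceil$ groups as above, and let $y_j$ be the average of $\rho'_i/\mu$ over the group of cell $j$.

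Let $\kappa$ be a kernel whose Fourier transform is real, even, infinitely differentiable, supported in $[-1,1]$ and equal to one near zero. For a bandwidth $h$ put
\[
\phi(z)=\int_{-\infty}^{(x-z)/h}\kappa(u)\,du,\qquad
H_k(\rho,y)=\sum_{i=0}^k\binom ki(-y)^{k-i}\frac{\rho(\rho-1)\cdots(\rho-i+1)}{\mu^i}.
\]
The {\em corrected grouped estimator} of order $K\ge1$ is
\begin{equation}\label{est}
\tilde F_{h,K}(x)=\frac1M\sum_{j=1}^M(\phi(y_j)+\xi_j),\qquad
\xi_j=\sum_{k=1}^K\frac{\phi^{(k)}(y_j)}{k!}H_k(\rho_j,y_j).
\end{equation}

The proofs run as follows. Given $y_j$, the variable $H_k(\rho_j,y_j)$ is unbiased for $(z_j-y_j)^k$. So (\ref{est}) estimates a Taylor expansion of $\phi(z_j)$ around $y_j$. At accuracy $h^s$, the term of order $k$ can be neglected if $h$ exceeds a multiple of $u_k$, and it can be estimated if $h$ exceeds a multiple of $v_k$. For the lower bound we shift each $z_j$ by a sum of $k$ random signs whose product is biased. We then turn the shifted vector into a permutation of a fixed vector, at a small cost in total variation.

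In practice $\eps$ is unknown. For the supremum norm this does not affect the rate.

\begin{thm}\label{thm3}
Let (\ref{cond}) hold and let $N=n/\log n$. There is an estimator $\check F$, not depending on $\eps$, such that for all $0\le\eps\le1$
\begin{equation}
\sup_{p\in\cP_\eps}\E\sup_{J_0}|\check F-F_M|^2\le C\delta_N(\eps)^{2s}.
\end{equation}
If also $\lambda\ge1/\Lambda$, then for this loss every estimator, even one that depends on $\eps$, has maximal risk at least $c\,\delta_N(\eps)^{2s}$ over $\cP^0_\eps$.
\end{thm}

The estimator uses $s$ and $L$. We do not treat adaptation to these, nor the exact price of adaptation to $\eps$ at a single point.

\begin{rem}{\rm
The two extreme rates have precedents. Chen and Gao (2025) obtain the root mean squared rate $n^{-s/(2s+1)}$ for integrals over upper level sets of a sufficiently smooth function with nonvanishing gradient. Powers of $\log\log n/\log n$ occur for Poisson mixtures in Hengartner (1997), and for isotonic regression with a completely unknown permutation in Rigollet and Weed (2019). To our knowledge, the rates between the extremes and the barrier (\ref{grouped}) are new.

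Several tools are borrowed. Taylor corrections around a pilot estimator appear in Birg\'e and Massart (1995). Unbiased estimation of polynomials, paired with lower bounds by moment matching, is the method of Lepski, Nemirovski and Spokoiny (1999). For Poisson counts see Wu and Yang (2016) and, closest to our problem, the local moment matching of Han, Jiao and Weissman (2018) for sorted probability vectors. The selection rule for $\check F$ follows Lepski (1990). Inequalities of the type (\ref{quant}) are studied by Bobkov and Ledoux (2019).
}\end{rem}

\section{Proofs}

Estimators are always projected onto $[0,1]$ at the end. Exceptional events of probability $O(n^{-2})$ are therefore negligible. Auxiliary randomization can be removed by taking conditional expectations, because the losses are convex. The symbol $N$ stands for either $n$ or $n/\log n$.

\subsection{Proof of Theorem \ref{thm1}}

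{\em Upper bounds.} By (\ref{A}), $z_j\le1+3L$. Write $\omega_h(u)=(1+|u|/h)^{-2}$. By (\ref{B}), the fraction of cells with $|z_j-x|\le u$ is at most $Cu$ for every $u\ge n^{-1/2}$. Summing over dyadic ranges of $u$ gives
\begin{equation}\label{mass}
\frac1M\sum_j\omega_h(z_j-x)\le Ch\qquad(h\ge n^{-1/2},\ x\in J_0).
\end{equation}

Put $r=\sqrt{m/n}+1/m+\eps$. In proving (\ref{plain}) we may assume $r\le1$. A binomial variable with mean $a$ has fourth central moment at most $3a^2+a$. With (\ref{A}) this gives $\E(\hat z_j-z_j)^4\le Cr^4$. The indicators $\ind{\hat z_j\le x}$ and $\ind{z_j\le x}$ differ only if $|\hat z_j-z_j|\ge|z_j-x|$, which has probability at most $C\omega_r(z_j-x)^2$. Minkowski's inequality and (\ref{mass}) now give (\ref{plain}). This also proves the upper bound in (\ref{grouped}) for $s=1$.

Let $\eps_n=(\log n/n)^{1/3}$ and $\bar\eps=\max\{\eps,\eps_n\}$. By (\ref{A}) and Bernstein's inequality for the Poisson group totals,
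\begin{equation}\label{pilot}
\max_j|y_j-z_j|\le C\bar\eps
\end{equation}
with probability at least $1-n^{-2}$. Let $\E'$ denote expectation given the $y_j$. The following lemma, like the later ones, is proved in Section \ref{tech}.

\begin{lem}\label{lemup}
Let $p\in\cP_\eps$, $x\in J_0$, $h\ge n^{-1/(2s+1)}$, $Kh^2\le1$ and $\bar\eps\le(K+1)h$. On the event (\ref{pilot}),
\begin{align}
|\E'\tilde F_{h,K}(x)-F_M(x)|&\le Ch^s+h\Big(\frac{C\bar\eps}{(K+1)h}\Big)^{K+1},\label{bias}\\
\frac1{M^2}\sum_j\E'\xi_j^2&\le\frac hM\Big(\frac C{K\lambda h^2}\Big)^K.\label{var}
\end{align}
\end{lem}

The $\xi_j$ are conditionally independent, so (\ref{var}) bounds the conditional variance. Since $2/(3s+3)\ge1/(2s+1)$, strictly so for $s>1$, we have for large $n$
\begin{equation}\label{small}
\eps_n^{2/(s+1)}\le v_1(N),\qquad\text{unless $s=1$ and $N=n$}.
\end{equation}
For $s>1$ take $K=1$ and $h=\max\{v_1(n),\eps^{2/(s+1)}\}$. Then $\bar\eps^2\le h^{s+1}$, and the lemma bounds the mean squared error by $Ch^{2s}+C/(nh)\le Ch^{2s}$. The estimator $\tilde F_{h,1}$ uses only the group totals of $\rho$ and $\rho'$, and these can be generated from the group totals of $\nu$. This proves the upper bound in (\ref{grouped}).

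\medskip
{\em Tools for the lower bounds.} Fix an interval $[a_0,a_1]\subset(0,\infty)$ containing $J$ and $1$ in its interior. On it fix a strictly positive $C^\infty$ probability density $f_*$ with mean one and distribution function $F_*$. Call a distribution function $F$ on $[a_0,a_1]$ {\em regular} if it has mean one, a continuous density between $1/L$ and $L$, and $\|F\|_s\le L$. Then $g=F^{-1}$ is a density of the kind allowed in $\cP_\eps^0$. Put
\[
z_j^F=M\int_{(j-1)/M}^{j/M}F^{-1}(u)\,du,\qquad t_j=z_j^{F_*}.
\]
We take $L_0$ so large that $F_*$ is regular. Then $t_{j+1}-t_j\ge1/(LM)$. The empirical distribution function of the $t_j$ is within $1/M$ of $F_*$. Integration by parts therefore gives, for a function $a$ of total variation $V(a)$,
\begin{equation}\label{koksma}
\Big|\frac1M\sum_ja(t_j)-\int a\,dF_*\Big|\le\frac{V(a)}M.
\end{equation}

Let $P_z$ be the law of independent Poisson$(2\lambda z_j)$ counts. Call a law {\em admissible for $F$} if it is within total variation distance $1/8$ of a mixture of laws $P_z$, in which each $z$ has the form $z_j=z^F_{\tau(j)}$ with $\tau$ satisfying (\ref{perm}).

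\begin{lem}\label{lemsort}
Let $F$ be regular. For every distribution function $H$ on $[a_0,a_1]$,
\begin{equation}\label{quant}
\int_0^1(H^{-1}-F^{-1})^2\le L\int(H-F)^2 .
\end{equation}
Further, let $Y$ be a random vector in $[a_0,a_1]^M$ with $\max_j|Y_j-t_j|\le\eps/(2L)$ and with empirical distribution function $F_Y$. If $n\E\int(F_Y-F)^2\le c_0$, for a suitable constant $c_0>0$, then the mixture $\E P_Y$ is admissible for $F$.
\end{lem}

We write $\KL$ for the Kullback--Leibler divergence.

\begin{lem}\label{lemtest}
Let $F_0,\dots,F_S$ be regular, let $Q_i$ be admissible for $F_i$, and let $d\ge4/M$.
\begin{enumerate}
\item[(a)] If $|F_1(x)-F_0(x)|\ge d$ and $\KL(Q_1,Q_0)\le1/8$, every estimator of $F_M(x)$ has maximal mean squared error at least $cd^2$ over $\cP_\eps^0$. For estimators based on a given grouping, the divergence bound is needed only for the laws of the group totals.
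\item[(b)] If $S\ge16$, $\sup_{J_0}|F_i-F_l|\ge d$ for $1\le i<l\le S$, and $\KL(Q_i,Q_0)\le\frac14\log S$ for all $i$, the same bound holds for the squared supremum norm on $J_0$.
\end{enumerate}
\end{lem}

In the constructions below we first choose a small constant $c_1$, depending only on $s,J,J_0$. The resulting distribution functions have densities and H\"older norms with bounds independent of $L$, and these bounds determine $L_0$. A small constant $\theta$ is chosen last. We shall use that $\|D\|_s\le C$ whenever $h\le1$ and $|D^{(r)}|\le Ch^{s-r}$ for $0\le r\le\lceil s\rceil$.

Each construction has a scale $h\le\theta$. If $N=n$, take $S=1$ and $x_1=x$. If $N=n/\log n$, take points $x_1,\dots,x_S\in J_0$ at mutual distances at least $2h^{1/3}$, with $S\ge h^{-1/4}\ge16$. This is possible for small $\theta$.

\medskip
{\em The lower bound for correctly ordered cells.} Let $\psi$ be a $C^\infty$ function supported in $[-1,1]$, with $\psi(0)=1$ and $\int\psi=0$. Put $h=\theta v_1(N)$ and
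\[
F_0=F_*,\qquad F_i(z)=F_*(z)+c_1h^s\psi((z-x_i)/h).
\]
These functions are regular, and $Q_i=P_{z^{F_i}}$ is admissible for $F_i$. The divergence of Poisson$(a)$ from Poisson$(a')$ is at most $(a-a')^2/a'$. By Jensen's inequality and (\ref{quant}),
\begin{equation}\label{kl1}
\KL(Q_i,Q_0)\le Cn\int(F_i-F_*)^2\le Cnh^{2s+1}\le C\theta\,n/N .
\end{equation}
With $N=n$, Lemma \ref{lemtest}(a) gives
\begin{equation}\label{low1}
R_n^{\rm gr}(\eps)\ge R_n(\eps)\ge c\,v_1(n)^{2s}=c\,n^{-2s/(2s+1)}.
\end{equation}

\medskip
{\em The lower bound for grouped counts.} By (\ref{low1}) we may assume $\eps^{2/(s+1)}\ge v_1(n)$. Put $h=\theta\eps^{2/(s+1)}$ and $b=h^{(s+1)/2}\le\min\{h,\theta\eps\}$. Take a nondecreasing $C^\infty$ function $\Psi$, with $\Psi'$ supported in $[-2,2]$ and $\Psi''=1$ on $[-1,1]$. Let $W(t)=c_1h\Psi((t-x)/h)$ and $w=W'/f_*$. Then $0\le w\le1/2$ and $V(w)\le C$.

Draw $t$ from $F_*$ and shift it by $b$ or $-b$, each with probability $w(t)/2$. The result has distribution function
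\[
F_1(z)=F_*(z)+\tfrac12\{W(z+b)-2W(z)+W(z-b)\}.
\]
Its mean is one and its density is at least $f_*/2$. The $r$th derivative of $F_1-F_*$ is $O(b^2h^{-1-r})=O(h^{s-r})$. Thus $F_1$ is regular, and $F_1(x)-F_*(x)=c_1h^s/2$.

Given a grouping, cut every group into blocks of two or three consecutive cells. Let $t_B$ be the first $t_j$ in block $B$. Modify the vector $(t_j)$ independently in each block: with probability $|B|w(t_B)/2$, choose an ordered pair of distinct cells of $B$ uniformly, add $b$ to the first and subtract $b$ from the second. Call the resulting vector $Y$.

Each cell of $B$ receives either shift with probability $w(t_B)/2$, and $\sum_B\sum_{j\in B}|w(t_j)-w(t_B)|\le3V(w)$. So (\ref{koksma}) gives $|\E F_Y-F_1|\le C/M$. The modification of one block changes $F_Y$ by at most $2/M$, on a set of length at most $2b$. By independence,
\[
n\E\int(F_Y-F_1)^2\le Cn(M^{-2}+b/M)\le C/n+C\theta .
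\]
By Lemma \ref{lemsort}, $Q_1=\E P_Y$ is admissible for $F_1$. The vectors $Y$ and $(t_j)$ have the same group sums. Hence the group totals have the same law under $Q_1$ as under $Q_0=P_{z^{F_*}}$. Lemma \ref{lemtest}(a) gives the lower bound $ch^{2s}$, and (\ref{grouped}) follows.

\subsection{Proof of Theorem \ref{thm2}}

We treat both values of $N$, since Theorem \ref{thm3} needs the second. The definitions of $u_k$ and $v_k$ give
\begin{align}
h\Big(\frac{\eps}{kh}\Big)^k&=k^{s-1}h^s\Big(\frac{u_k(\eps)}h\Big)^{s+k-1},\label{idu}\\
\frac hM(k\lambda h^2)^{-k}&=\frac Nn\,k^{s-1/2}h^{2s}\Big(\frac{v_k(N)}h\Big)^{2s+2k-1}.\label{idv}
\end{align}

{\em Upper bound.} Let $A\ge1$ be a large constant. For $v_1(N)\le\delta\le A^{-2}$ put $h=A\delta$, and define $K$ by
\begin{equation}\label{order}
K+1=\min\{k\ge2:\ v_k(N)>\delta\ \text{ or }\ k\ge1/\delta\}.
\end{equation}
Then $v_K(N)\le\delta$ and $K\le1/\delta$, so $Kh^2\le1$. Suppose that $\delta\ge\delta_N(\bar\eps)$. Either alternative in (\ref{order}) then implies $u_{K+1}(\bar\eps)\le\delta$, and in particular $\bar\eps\le(K+1)h$. Lemma \ref{lemup} applies. By (\ref{idu}) and (\ref{idv}), its factors $C^K$ are absorbed by $A^{-K}$ once $A$ is large. With $A$ now fixed, on the event (\ref{pilot}) we have
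\begin{equation}\label{key}
|\E'\tilde F_{h,K}(x)-F_M(x)|\le C\delta^s,\qquad
\frac1{M^2}\sum_j\E'\xi_j^2\le C\frac Nn\delta^{2s}.
\end{equation}

For $k\ge2$ we have $u_k(\eps_n)\le\eps_n^{2/(s+1)}$. By (\ref{small}),
\begin{equation}\label{same}
\delta_N(\bar\eps)=\delta_N(\eps),\qquad\text{unless $s=1$, $N=n$ and $\eps<\eps_n$}.
\end{equation}
Take $N=n$. In the exceptional case, $v_2(n)\ge cn^{-1/5}\ge\eps$. Hence $\delta_n(\eps)\ge\max\{n^{-1/3},\eps/2\}$, and (\ref{plain}) gives the upper bound. Otherwise use (\ref{key}) with $\delta=\delta_n(\eps)$. If this number exceeds $A^{-2}$, the trivial bound $R_n\le1$ suffices.

\medskip
{\em Lower bound.} In view of (\ref{kl1}) and (\ref{low1}), we need only consider $k\ge2$ with $\min\{u_k(\eps),v_k(N)\}\ge v_1(N)$. Put
\[
h=\theta\min\{u_k(\eps),v_k(N)\},\qquad b=\frac\pi2h^{(s+k-1)/k}.
\]
Then
\begin{equation}\label{sizes}
k\le n^{1/3},\quad h\ge\theta n^{-1/(2s+1)},\quad kh\le\theta,\quad kb\le2\theta\eps,\quad kb^2\le3h .
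\end{equation}
Let $e_1,\dots,e_k$ be independent uniform signs, and put $X=b\sum_ie_i$ and $\sigma=\prod_ie_i$. Note that $\E\sigma X^r=0$ for $0\le r<k$.

\begin{lem}\label{lemwave}
Let $h$ be sufficiently small and $2\le k\le1/h$, with $b,X,\sigma$ as above. There is a $C^\infty$ function $W$, supported in $[-h^{1/3},h^{1/3}]$, such that $W$ and $D(u)=\E\sigma W(u-X)$ satisfy
\begin{gather*}
|W^{(r)}(u)|\le Ch^{1-r}\omega_{\sqrt k\,h}(u)\quad(0\le r\le2),\qquad
|D^{(r)}|\le Ch^{s-r}\quad(0\le r\le\lceil s\rceil),\\
D(0)\ge h^s/2,\qquad |D(u)|\le h^s/4\quad(|u|\ge2h^{1/3}).
\end{gather*}
The constant $C$ and the required smallness of $h$ depend only on $s$.
\end{lem}

Fix a $C^\infty$ function $\alpha$ with compact support in $(a_0,a_1)$, such that $0\le\alpha\le1/2$ and $\alpha=1/2$ on $J$. Let $w_0=0$ and $w_i(t)=c_1W'(t-x_i)/f_*(t)$ for $1\le i\le S$. For small $c_1$ and $\theta$ we have $|w_i|\le\alpha$. Therefore
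\[
\Pi_{t,i}(B)=(1-\alpha(t))\ind{t\in B}+\E\{(\alpha(t)+\sigma w_i(t))\ind{t+X\in B}\}
\]
is a probability measure on $[a_0,a_1]$. Its mean is $t$, because $k\ge2$.

Let $F_i$ be the distribution function of $\int\Pi_{t,i}\,dF_*(t)$. Each $F_i$ has mean one and density at least $f_*/2$. Also
\[
F_0'(z)=(1-\alpha(z))f_*(z)+\E(\alpha f_*)(z-X),\qquad F_i(z)=F_0(z)+c_1D(z-x_i).
\]
By Lemma \ref{lemwave} all the $F_i$ are regular, and
\begin{equation}\label{sep}
F_i(x_i)-F_l(x_i)\ge c_1h^s/4\qquad(1\le i\le S,\ 0\le l\le S,\ l\ne i).
\end{equation}

For a fixed $i$, draw the $Y_j$ independently from $\Pi_{t_j,i}$, and let $Q_i=\E P_Y$. By (\ref{sizes}), $|Y_j-t_j|\le\eps/(2L)$ for small $\theta$. Lemma \ref{lemwave} gives $V(w_i)\le C\sqrt k$. Applying (\ref{koksma}) to $t\mapsto\Pi_{t,i}((-\infty,z])$, we find $|\E F_Y-F_i|\le C\sqrt k/M$. Further,
\[
\int\mathrm{Var}\,F_Y(z)\,dz\le\frac1{M^2}\sum_j\E|Y_j-t_j|\le\frac{\E|X|}M\le\frac{\sqrt k\,b}M .
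\]
Hence $n\E\int(F_Y-F_i)^2\le Cn^{-2/3}+C\sqrt\theta$. By Lemma \ref{lemsort}, $Q_i$ is admissible for $F_i$.

It remains to bound the divergence. Write $q_t$ for the Poisson$(2\lambda t)$ mass function. Each $Q_i$ is a product measure. The $j$th marginal of $Q_0$ is at least $q_{t_j}/2$, and that of $Q_i$ differs from it by $w_i(t_j)\E\sigma q_{t_j+X}$. Use the identity
\[
\sum_{l\ge0}\frac{q_{t+a}(l)q_{t+a'}(l)}{q_t(l)}=e^{2\lambda aa'/t}.
\]
It shows that the $\chi^2$ divergence between these marginals is at most
\[
2w_i(t_j)^2\sum_{r\ge k}\frac{(2\lambda/t_j)^r(\E\sigma X^r)^2}{r!}
\le2w_i(t_j)^2\sum_{r\ge k}(C\lambda kb^2)^r
\le4w_i(t_j)^2(C\lambda kb^2)^k .
\]
Here we used $|X|\le kb$, the bound $r!\ge(k/e)^r$ for $r\ge k$, and $kb^2\le3\theta$. Since $Mh\ge1$ for large $n$, the spacing of the $t_j$ and Lemma \ref{lemwave} give $\sum_jw_i(t_j)^2\le CM\sqrt k\,h$. The Kullback--Leibler divergence is additive and is bounded by the $\chi^2$ divergence. Therefore
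\begin{equation}\label{klk}
\KL(Q_i,Q_0)\le C^kn\lambda^{k-1}k^kh^{2s+2k-1}
\le C^k\frac nN\Big(\frac h{v_k(N)}\Big)^{2s+2k-1}\le(C\theta)^k\frac nN .
\end{equation}
For $N=n$ and small $\theta$, Lemma \ref{lemtest}(a) and (\ref{sep}) yield $R_n(\eps)\ge ch^{2s}$. No constant depends on $k$, so the proof is complete.

\subsection{Proof of Theorem \ref{thm3}}

Let $N=n/\log n$ and write $\|\cdot\|$ for the supremum norm on $J_0$. Let $\Delta$ be the set of numbers $2^{-i}A^{-2}$, $i\ge0$, that are at least $v_1(N)$. For $\delta\in\Delta$ take $h=A\delta$ and $K$ from (\ref{order}). Neither depends on $\eps$.

On a grid in $J_0$ with $O(n)$ points and mesh at most $1/n$, define $\check F_\delta$ by (\ref{est}), but replace $\xi_j$ by zero whenever $|\xi_j|/M>\delta^s/\log n$. Extend $\check F_\delta$ to $J_0$ using a nearest grid point.

Let $\delta\ge\delta_N(\eps)$ and assume (\ref{pilot}). By (\ref{key}) and (\ref{same}), the conditional second moments of the $\xi_j/M$ sum to at most $C\delta^{2s}/\log n$. The truncation therefore changes the conditional mean by at most $C\delta^s$. Bernstein's inequality shows that, at each grid point, $\check F_\delta$ is within $C\delta^s$ of its conditional mean with probability at least $1-n^{-4}$. By (\ref{B}), $F_M$ varies by $O(n^{-1/2})$ between neighbouring grid points. Since $\Delta$ has $O(\log n)$ elements, there is a constant $C_1$ such that, with probability $1-O(n^{-2})$,
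\begin{equation}\label{good}
\|\check F_\delta-F_M\|\le C_1\delta^s\quad\text{for all $\delta\in\Delta$ with }\delta\ge\delta_N(\eps).
\end{equation}

Let $\hat\delta$ be the smallest $\delta\in\Delta$ such that $\|\check F_\delta-\check F_{\delta'}\|\le2C_1(\delta')^s$ for all $\delta'\ge\delta$ in $\Delta$. Put $\check F=\check F_{\hat\delta}$. We may assume $\delta_N(\eps)\le A^{-2}$. There is then a $\delta^*\in\Delta$ with $\delta_N(\eps)\le\delta^*\le2\delta_N(\eps)$. On the event (\ref{good}) we have $\hat\delta\le\delta^*$, and so $\|\check F-F_M\|\le3C_1(\delta^*)^s$. This proves the upper bound.

For the lower bound, use the construction leading to (\ref{kl1}) if $\delta_N(\eps)=v_1(N)$, and put $k=1$. Otherwise use the construction leading to (\ref{klk}), with a maximizing $k$. In both cases $h=\theta\delta_N(\eps)$, the $F_i$ are separated by $c_1h^s/4$ in $\|\cdot\|$, and $\KL(Q_i,Q_0)\le(C\theta)^k\log n$. Since $\lambda\ge1/\Lambda$, for small $\theta$ we have
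\[
h\le\theta v_k(N)\le N^{-1/(2s+2k-1)},\qquad \log S\ge\tfrac14\log(1/h)\ge\frac{c\log n}k .
\]
Choose $\theta$ so that $(C\theta)^k\le c/(4k)$ for every $k\ge1$. Lemma \ref{lemtest}(b) finishes the proof.

\section{Technical proofs}\label{tech}

\subsection{Proof of Lemma \ref{lemup}}

The kernel $\kappa$ is rapidly decreasing, its integral is one, and its moments of positive order vanish. Let $T_x$ be the Taylor polynomial at $x$, of degree $\lceil s\rceil-1$, of the function $F$ in (\ref{B}). Then
\[
|F_M(z)-T_x(z)|\le n^{-1/2}+C|z-x|^s
\]
for all real $z$. Outside $J$ this holds because $|z-x|$ is bounded away from zero. Since $h^s\ge n^{-1/2}$,
\begin{equation}\label{smooth}
\frac1M\sum_j\phi(z_j)=\int\kappa(u)F_M(x-hu)\,du=F_M(x)+O(h^s).
\end{equation}

The Fourier transform of $\kappa^{(r)}$ and the second derivative of that transform have $L_1$ norms at most $C(r+1)^2$. Hence $|\phi^{(k)}(z)|\le(C/h)^k\omega_h(z-x)$ for $k\ge1$. For $z$ between $y_j$ and $z_j$ we have $|z-z_j|\le C(K+1)h$. Since $\omega_h(u+v)\le(1+|v|/h)^2\omega_h(u)$, for such $z$
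\begin{equation}\label{deriv}
|\phi^{(k)}(z)|\le C^Kh^{-k}\omega_h(z_j-x),\qquad1\le k\le K+1 .
\end{equation}

The polynomials $H_k$ have the generating function
\[
\Gamma(a)=\sum_{k\ge0}H_k(\rho,y)\frac{a^k}{k!}=e^{-ay}(1+a/\mu)^\rho .
\]
If $\rho$ is Poisson$(\mu z)$, then $\E\Gamma(a)=e^{a(z-y)}$ and $\E\Gamma(a)\Gamma(a')=e^{(a+a')(z-y)+aa'z/\mu}$. Comparing coefficients gives $\E H_k=(z-y)^k$ and
\[
\E H_k^2=\sum_{i=0}^k\binom ki^2i!\Big(\frac z\mu\Big)^i(z-y)^{2k-2i}\le\Big(\frac{kz}\mu+(z-y)^2\Big)^k .
\]
For $z=z_j$ and $y=y_j$ the last expression is at most $(Ck/\lambda)^k$.

Thus $\phi(y_j)+\E'\xi_j$ is the Taylor approximation of order $K$ to $\phi(z_j)$. Lagrange's form of the remainder, with (\ref{deriv}), (\ref{mass}), (\ref{smooth}) and $k!\ge(k/e)^k$, gives (\ref{bias}). By Minkowski's inequality,
\[
(\E'\xi_j^2)^{1/2}\le C^K\omega_h(z_j-x)\sum_{k=1}^K(k\lambda h^2)^{-k/2}.
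\]
Since $(K/k)^k\le e^K$ and $K\lambda h^2\le\Lambda$, we have $(k\lambda h^2)^{-k}\le(e\Lambda)^K(K\lambda h^2)^{-K}$ for $k\le K$. Squaring, summing over $j$, and using $\omega_h^2\le\omega_h$ and (\ref{mass}), we obtain (\ref{var}).

\subsection{Proof of Lemma \ref{lemsort}}

Let $\Omega$ be the set of $(z,u)\in[a_0,a_1]\times[0,1]$ with $u$ between $H(z)$ and $F(z)$. Up to a null set, it is also the set where $z$ lies between $H^{-1}(u)$ and $F^{-1}(u)$. Since $F^{-1}$ has Lipschitz constant at most $L$,
\[
\int_0^1(H^{-1}-F^{-1})^2=2\iint_\Omega|z-F^{-1}(u)|
\le2L\iint_\Omega|F(z)-u|=L\int(H-F)^2 .
\]

Let $\tau(j)$ be the rank of $Y_j$, with ties broken by index, and put $Z_j=z^F_{\tau(j)}$. If $i-j>\eps M$, then $t_i-t_j>\eps/L$, and so $Y_i>Y_j$. Thus at most $\eps M$ later cells are ranked below $j$, and at most $\eps M$ earlier cells are ranked above it. This proves (\ref{perm}).

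The total variation distance $d_{\rm TV}$ is at most the Hellinger distance. For products of Poisson laws this gives
\[
d_{\rm TV}(P_Y,P_Z)^2\le2\lambda\sum_j(\sqrt{Y_j}-\sqrt{Z_j})^2\le C\lambda\sum_j(Y_j-Z_j)^2 .
\]
On $((\tau(j)-1)/M,\tau(j)/M]$ the function $F_Y^{-1}$ equals $Y_j$, and the average of $F^{-1}$ is $Z_j$. By Jensen's inequality and (\ref{quant}), the right hand side is at most $Cn\int(F_Y-F)^2$. Convexity now gives $d_{\rm TV}(\E P_Y,\E P_Z)\le\sqrt{Cc_0}\le1/8$ for small $c_0$.

\subsection{Proof of Lemma \ref{lemtest}}

If $z/M$ is a probability vector, a sample from $P_z$ has a Poisson$(2n)$ number of observations. Except with probability $e^{-cn}$, subsampling produces multinomial counts of size $n$. The same is true for group totals. It therefore suffices to show that, under some $P_z$ with $z/M\in\cP_\eps^0$, the estimation error is at least $d/4$ with probability at least $1/4$.

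Let $Q_i'$ be the mixture in the definition of admissibility. Every component of $Q_i'$ has $|F_M-F_i|\le1/M\le d/4$. An estimate with error below $d/4$ therefore identifies $i$.

In case (a), Pinsker's inequality $d_{\rm TV}\le\sqrt{\KL/2}$ gives $d_{\rm TV}(Q_0',Q_1')\le1/4+2/8$. Every test between the two then has average error probability at least $1/4$. The argument applies equally to the laws of the group totals.

In case (b), Fano's inequality bounds the average probability of identifying $i$ among $Q_1,\dots,Q_S$ by
\[
\frac{\max_i\KL(Q_i,Q_0)+\log2}{\log S}\le\frac12 .
\]
For $Q'_1,\dots,Q'_S$ the average error probability is thus at least $3/8$. Both inequalities can be found in Tsybakov (2009, Chapter 2).

\subsection{Proof of Lemma \ref{lemwave}}

Let $\chi$ be a $C^\infty$ probability density supported in $[0,1/2]$. Put $\eta_v=(1+v/\sqrt k)/h$ and
\[
W_0(u)=h\,\mathrm{Re}\Big(\mathrm{i}^k\int\chi(v)e^{\mathrm{i}u\eta_v}\,dv\Big).
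\]
The integral equals $e^{\mathrm{i}u/h}$ times a fixed Schwartz function of $u/(\sqrt k\,h)$. Hence, for all $r$ and $q$,
\begin{equation}\label{decay}
|W_0^{(r)}(u)|\le C_{r,q}\,h^{1-r}\Big(1+\frac{|u|}{\sqrt k\,h}\Big)^{-q}.
\end{equation}
Since $\E\sigma e^{-\mathrm{i}\eta X}=(-\mathrm{i}\sin b\eta)^k$,
\[
D_0(u):=\E\sigma W_0(u-X)=h\int\chi(v)\cos(u\eta_v)\sin^k(b\eta_v)\,dv .
\]
Write $\beta=h^{(s-1)/k}\le1$, so that $b\eta_v=\beta\frac\pi2(1+v/\sqrt k)$. For $0\le v\le1/2$, concavity of the sine on $[0,\pi]$ and Bernoulli's inequality give
\[
\sin(b\eta_v)\ge\beta\cos\frac{\pi v}{2\sqrt k}>0,\qquad
\cos^k\frac{\pi v}{2\sqrt k}\ge1-\frac{\pi^2}{32}>\frac12 .
\]
It follows that $D_0(0)\ge h^s/2$ and $|D_0^{(r)}|\le(2/h)^rD_0(0)$.

Take a $C^\infty$ function $\zeta$ supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Define
\[
W(u)=\frac{h^s}{D_0(0)}\,W_0(u)\,\zeta(u/h^{1/3}).
\]
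The first factor is at most two, so (\ref{decay}) gives the bounds on $W^{(r)}$. Because $\sqrt k\,h\le h^{1/2}$, (\ref{decay}) also shows that the cutoff changes $W_0$ and each fixed derivative by $O(h^q)$, uniformly in $u$ and $k$, for every $q$. The same is then true of $D-h^sD_0/D_0(0)$. This proves the bounds on $D^{(r)}$ and $D(0)$.

Finally, let $|u|\ge2h^{1/3}$. By Hoeffding's inequality and $kb^2\le3h$,
\[
|D(u)|\le Ch\,P(|X|\ge h^{1/3})\le Ch\exp(-h^{-1/3}/6),
\]
which is below $h^s/4$ for small $h$.

\vspace{1cm}
\noindent{\bf\Large References}

\begin{description}
\item Birg\'e, L. and P. Massart (1995), {\it Estimation of integral functionals of a density}, Ann. Statist., 23, 11--29.

\item Bobkov, S. and M. Ledoux (2019), {\it One-dimensional empirical measures, order statistics, and Kantorovich transport distances}, Mem. Amer. Math. Soc., 261, no. 1259.

\item Chen, X. and W.Y. Gao (2025), {\it Thin sets are not equally thin: minimax learning of submanifold integrals}, arXiv:2507.12673.

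\item Van Es, B., C.A.J. Klaassen and R.M. Mnatsakanov (2002), {\it Estimating the structural distribution function of cell probabilities}, arXiv:math/0210425.

\item Van Es, B. and S. Kolios (2002), {\it Estimating a structural distribution function by grouping}, arXiv:math/0203080.

\item Han, Y., J. Jiao and T. Weissman (2018), {\it Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance}, Proc. 31st Conference on Learning Theory, PMLR 75.

\item Hengartner, N.W. (1997), {\it Adaptive demixing in Poisson mixture models}, Ann. Statist., 25, 917--928.

\item Klaassen, C.A.J. and R.M. Mnatsakanov (2000), {\it Consistent estimation of the structural distribution function}, Scand. J. Statist., 27, 733--746.

\item Lepski, O.V. (1990), {\it On a problem of adaptive estimation in Gaussian white noise}, Theory Probab. Appl., 35, 454--466.

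\item Lepski, O., A. Nemirovski and V. Spokoiny (1999), {\it On estimation of the $L_r$ norm of a regression function}, Probab. Theory Related Fields, 113, 221--253.

\item Rigollet, P. and J. Weed (2019), {\it Uncoupled isotonic regression via minimum Wasserstein deconvolution}, Inf. Inference, 8, 691--717.

\item Tsybakov, A.B. (2009), {\it Introduction to Nonparametric Estimation}, Springer, New York.

\item Wu, Y. and P. Yang (2016), {\it Minimax rates of entropy estimation on large alphabets via best polynomial approximation}, IEEE Trans. Inform. Theory, 62, 3702--3720.
\end{description}

\end{document}
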